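# The Learnable Varieties of Finite Monoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gavaldà and Thérien proposed to organize the learning of boolean functions by means of programs over finite monoids. They showed that programs over the variety $\mathbf{DA}\star\mathbf{G_p}$ are learnable from Equivalence queries, and asked how much further one can go. We show that one can go no further. Assuming that Learning with Errors needs nearly exponential time, a variety of finite monoids is PAC-learnable, or learnable from Equivalence queries, if and only if it is contained in $\mathbf{DA}\star\mathbf{G_p}$ for some prime $p$. The same criterion holds in the presence of Membership queries for all aperiodic varieties and all varieties containing the Brandt monoid. The proofs rest on an unconditional simulation theorem that applies to every monoid outside $\mathbf{DA}\star\mathbf{G_p}$, even one with no nontrivial subgroup. It also shows that $\mathbf{DA}\star\mathbf{G_p}$ consists of exactly those monoids whose programs are decision lists of bounded-degree polynomials over $\mathbb F_p$.

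## 1 Introduction

Since the work of Valiant [Val84] and Angluin [Ang88], learning theory has sought the boundary between the classes of boolean functions that can be learned in polynomial time and those that cannot. Programs over monoids [Bar89, BT88] make this a precise classification problem. Every finite monoid defines a class of functions with a notion of size. Decision lists, polynomials over finite fields, DNF formulas, modular circuits and $\mathrm{NC}^1$ all arise in this way. Monoids are grouped into *varieties*, so the question is which varieties are learnable.

Gavaldà and Thérien [GT09] took up this question and sorted many known algorithms into three strategies. Only one of the three works without Membership queries. It learns the variety $\mathbf{DA}\star\mathbf{G_p}$, whose programs are decision lists of low-degree polynomials modulo a prime $p$. They examined the natural extensions of this variety and met an open problem in each.

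Some of those extensions have since been shown or conjectured to be hard (see Section 5.3). A classification needs more than that, because there is no known list of monoids, one of which must divide every monoid outside $\mathbf{DA}\star\mathbf{G_p}$. In particular, Gavaldà and Thérien point to monoids that are built from complicated groups but retain only nilpotent subgroups, and they doubt that the available techniques will ever handle them.

In this paper we analyze all monoids outside $\mathbf{DA}\star\mathbf{G_p}$ at once. The first two results below use a strong form of the Learning with Errors assumption (Assumption 2). The third is unconditional.

**Result 1:** A variety is PAC-learnable if and only if it is learnable from Equivalence queries, if and only if it is contained in $\mathbf{DA}\star\mathbf{G_p}$ for some prime $p$ (Theorem 13). The hardness holds for arbitrary hypothesis classes.

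**Result 2:** Membership queries do not change this criterion if the variety is aperiodic or contains the six-element Brandt monoid. Hence each $\mathbf{DA}\star\mathbf{G_p}$ is a maximal learnable variety even with both types of queries. It also follows that $\mathbf{DA}\star\mathbf{G_{nil}}$ is not learnable and that learnability is not preserved by direct products, two questions left open in [GT09] (Theorem 14 and Corollary 15).

**Result 3:** All programs over a monoid $M$ are equivalent to decision lists of bounded-degree polynomials over $\mathbb F_p$ if and only if $M\in\mathbf{DA}\star\mathbf{G_p}$ (Theorem 12).

The argument has three steps. In Section 3 we attach to each monoid outside $\mathbf{DA}\star\mathbf{G_p}$ a finite Abelian group of order prime to $p$. The group need not occur inside the monoid. Nevertheless, if $e$ annihilates it, a recursive construction lets programs exploit polynomial representations modulo $e$. This is the main new idea. In Section 4 we combine several such moduli, with greatest common divisor 1, to approximate a sum of $k$ numbers modulo 1 by instructions that each see only $k^{1-\Omega(1)}$ of them. In Section 5 we use this approximation to decrypt lattice-based ciphertexts.

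The results have two limitations. They classify varieties, so the hard monoid obtained from a given $M$ may be a direct power of $M$. And the classification with Membership queries is incomplete; for example, it does not cover varieties of groups. Some complexity assumption is unavoidable, since every monoid is PAC-learnable if $\mathrm P=\mathrm{NP}$.

## 2 Background

### 2.1 Boolean functions

Throughout, $\Sigma$ is a finite alphabet with at least two letters. A function $y:\Sigma^k\to\mathbb Z$ has *degree at most $d$ modulo $e$* if it is congruent modulo $e$ to a sum of integer functions, each depending on at most $d$ coordinates. Equivalently, it is congruent to a sum, with repetitions, of *monomials* of degree at most $d$. A monomial is the indicator of an assignment to some of the coordinates. The degree of a set is that of its indicator. The degree of a product is at most the sum of the degrees.

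**Fact 1**

1. *If a $0/1$-valued function has degree at most $d$ modulo every prime dividing $e$, it has degree at most $ed$ modulo $e$.*
2. *Let $L$ be a power of a prime $p$, and let $N\ge0$. Modulo $p$, $\binom N{L-1}$ is $1$ if $N\equiv-1\pmod L$ and $0$ otherwise.*
3. *With $L$ as above, let $\alpha_1,\dots,\alpha_m$ be integer functions, each depending on at most $b$ coordinates. Every level set of $\sum_i\alpha_i \bmod L$ has degree at most $Lb$ modulo $p$.*

For (1), if $y\equiv Q\pmod \ell$ then $y\equiv Q^{\ell^j}\pmod{\ell^j}$, and the Chinese Remainder Theorem combines the prime powers. Part (2) is a case of Lucas' theorem. For (3), make the $\alpha_i$ nonnegative, apply (2) to their sum plus a constant, and expand by Vandermonde's identity.

We write $\mathrm{DL}_{p,d}$ for the functions on $\{0,1\}^n$ computed by decision lists with tests "$Q(x)\ne0$", where $Q$ is a polynomial of degree at most $d$ over $\mathbb F_p$. The last test is $1\neq0$. A boolean combination of $K$ functions in $\mathrm{DL}_{p,d}$ lies in $\mathrm{DL}_{p,Kd}$: list the products of their tests in lexicographic order.

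We write $\mathbb T=\mathbb R/\mathbb Z$, with the usual distance.

### 2.2 Learning Theory

We use the distribution-free PAC model and the model of Exact learning from Equivalence queries, each with or without Membership queries. "Learnable" means learnable in time polynomial in the number $n$ of variables and a bound $s$ on the size of the target, and in the usual accuracy parameters. Hypotheses may be arbitrary circuits. Learnability from Equivalence queries implies PAC-learnability, and the same holds when both models have Membership queries [Ang88].

Our assumption concerns Regev's Learning with Errors problem [Reg09]. Let $q$ be the least prime with $q\ge\lambda^2$. An *LWE sample* for a secret $\sigma\in\mathbb Z_q^\lambda$ is a pair $(a,\langle a,\sigma\rangle+\nu)$. Here $a$ is uniform in $\mathbb Z_q^\lambda$ and $\nu$ is a rounded Gaussian with mean $0$ and standard deviation $\lambda$.

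**Assumption 2** *For no $\delta>0$ does a randomized algorithm running in time $2^{O(\lambda^{1-\delta})}$ distinguish, with constant advantage for all large $\lambda$, a stream of LWE samples for a uniform secret from a stream of uniform elements of $\mathbb Z_q^{\lambda+1}$.*

This is stronger than polynomial hardness. It is weaker than assuming that the known attacks are optimal, as these take time $2^{\Theta(\lambda)}$ for such parameters [HKM18].

### 2.3 Monoids and Programs

All monoids other than free ones are finite. A monoid *divides* another if it is a homomorphic image of one of its submonoids. A *variety* is a class closed under division and finite direct products.

The variety $\mathbf{G_p}$ consists of the $p$-groups, and $\mathbf{G_{nil}}$ of the nilpotent groups. A monoid is in $\mathbf{DA}$ if all its regular elements are idempotent, that is, if $xx'x=x$ implies $x^2=x$. The variety $\mathbf{DA}\star\mathbf{G_p}$ is generated by wreath products of a monoid in $\mathbf{DA}$ with a $p$-group. All groups in it are $p$-groups. The Brandt monoid $BA_2$ is the syntactic monoid of $(ab)^*$, and $U$ is that of $\{a,b\}^*aa\{a,b\}^*$.

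Elements $u,w\in M$ lie in the same *$\mathcal R$-class* if $uM=wM$. Any element of an $\mathcal R$-class $R$ can thus be taken to any other by right multiplication. If $u$ and $ugg'$ lie in $R$, so does $ug$.

A *program of locality $d$* over $M$, with inputs in $\Sigma^k$, is a list $P$ of *instructions*. Each instruction is a function $\Sigma^k\to M$ depending on at most $d$ coordinates. The value $P(z)$ is the product of their values, and $P$ *computes* any function determined by $P(z)$. The length of $P$ is its number of instructions. Programs over several monoids can be concatenated into a program over their direct product, each acting in its own component.

*Ordinary* programs have $\Sigma=\{0,1\}$ and locality 1. The class $\mathcal B(M)$ consists of the boolean functions computed by ordinary programs over $M$, with length as the measure of size. We call $M$ learnable if $\mathcal B(M)$ is, and a variety learnable if each of its members is. Learnability passes to divisors. Locality is only a tool in our proofs: all statements about learning concern ordinary programs.

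Let $M^*$ be the free monoid whose letters are the elements of $M$. Given a morphism $\eta$ from $M^*$ to a group, let $N_\eta\subseteq M$ be the submonoid formed by the products of the words in $\eta^{-1}(1)$.

**Fact 3** *If $\eta$ maps into a finite $p$-group and $N_\eta\in\mathbf{DA}$, then $M\in\mathbf{DA}\star\mathbf{G_p}$.*

This is the standard consequence of Tilson's derived category theorem [Til87] and Almeida's theorem that $\mathbf{DA}$ is local [Alm96]. The positive half of our classification is also known.

**Fact 4** *[GT09, Corollary 14 and Theorem 15] If $M\in\mathbf{DA}\star\mathbf{G_p}$, then $\mathcal B(M)\subseteq\mathrm{DL}_{p,d}$ for some $d$, and $M$ is learnable from Equivalence queries.*

## 3 Computing outside $\mathbf{DA}\star\mathbf{G_p}$

### 3.1 The Moduli of a Monoid

**Definition 5** *Let $R$ be an $\mathcal R$-class of $M$. An equivalence relation $\sim$ on $R$ is* compatible *if $u\sim w$ and $ug,wg\in R$ imply $ug\sim wg$. In that case, let $A(R,\sim)$ be the Abelian group with a generator $\langle u,w\rangle$ for each pair $u\sim w$, and relations*

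$$\langle u,w\rangle+\langle w,v\rangle=\langle u,v\rangle,\qquad \langle u,w\rangle=\langle ug,wg\rangle\quad\text{whenever } ug,wg\in R.$$

*An integer $e\ge2$ is a* modulus *of $M$ if, for some such $R$ and $\sim$,*

- *$e\cdot A(R,\sim)=0$, and*
- *there are $r\sim r'$ in $R$ with $r^2=r$ and $r'r\ne r$.*

If $M$ is a group and $\sim$ has a single class, then $A(M,\sim)$ is the Abelianization of $M$.

Moduli also occur without groups. Take the aperiodic monoid of order-preserving partial injections of $\{1,2,3\}$. Let $R$ consist of the three maps with domain $\{1\}$, named by their images, and let $\sim$ have a single class. The maps $(1\mapsto2,\,3\mapsto3)$ and $(1\mapsto1,\,3\mapsto2)$ give $\langle1,3\rangle=\langle2,3\rangle=\langle1,2\rangle$, so $A(R,\sim)=0$. Taking $r=1$ and $r'=2$, every $e\ge2$ is a modulus.

**Theorem 6** *If $M\notin\mathbf{DA}\star\mathbf{G_p}$, then $M$ has a modulus prime to $p$.*

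**Proof.** For a morphism $\eta$ from $M^*$ to a finite $p$-group, write $u\sim_\eta w$ if $u$ and $w$ lie in the same $\mathcal R$-class and $u\alpha=w$ for some word $\alpha$ with $\eta(\alpha)=1$. Only finitely many relations arise in this way, and the relation of $\eta\times\eta'$ is contained in those of $\eta$ and $\eta'$. So we can fix $\eta:M^*\to G$ whose relation, written $\sim$, is contained in all the others.

*Claim a.* The relation $\sim$ is a compatible equivalence on every $\mathcal R$-class.

Suppose $u$ and $u\alpha$ lie in the same $\mathcal R$-class. Choose $\beta$ with $u\alpha\beta=u$, and put $\bar\alpha=\beta(\alpha\beta)^{|G|-1}$. Then $\bar\alpha$ takes $u\alpha$ back to $u$, and $\eta(\bar\alpha)=\eta(\alpha)^{-1}$. This gives symmetry. Reflexivity and transitivity are clear. Finally, if $\alpha$ witnesses $u\sim w$ and $ug,wg$ stay in the $\mathcal R$-class, then $\bar g\alpha g$ witnesses $ug\sim wg$. This proves the claim.

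By Fact 3, $N_\eta\notin\mathbf{DA}$. So there are $x,x'\in N_\eta$ with $xx'x=x$ and $x^2\ne x$. Put $r=xx'$ and $r'=x$. Then $r$ is idempotent. Also $rx=r'$ and $r'x'=r$, so $r\sim r'$. If $r'r=r$, right multiplication by $x$ would give $x^2=x$; hence $r'r\ne r$. Let $R$ be the $\mathcal R$-class of $r$, and let $A=A(R,\sim)$.

*Claim b.* Every homomorphism $\chi:A\to\mathbb Z_p$ is zero.

For $u\in R$ put $\varphi(u)=\chi\langle u,u_0\rangle$, where $u_0$ is a fixed representative of the $\sim$-class of $u$. Then $\chi\langle u,w\rangle=\varphi(u)-\varphi(w)$, and

$$\varphi(ug)-\varphi(u)=\varphi(wg)-\varphi(w)\quad\text{whenever } u\sim w \text{ and } ug,wg\in R.\tag{1}$$

Fix $u\in R$. For each letter $g$ define $f_g:G\to\mathbb Z_p$ as follows. If some word $\alpha$ has $\eta(\alpha)=\gamma$ and $u\alpha g\in R$, put $f_g(\gamma)=\varphi(u\alpha g)-\varphi(u\alpha)$. Otherwise put $f_g(\gamma)=0$. If $\beta$ is a second such word, then $\bar\alpha\beta$ witnesses $u\alpha\sim u\beta$. So $f_g$ is well defined, by (1).

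The pairs $(f,\gamma)$ with $f:G\to\mathbb Z_p$ and $\gamma\in G$ form a $p$-group under

$$(f,\gamma)(f',\gamma')=\big(f(\cdot)+f'(\cdot\,\gamma),\ \gamma\gamma'\big).$$

Define a morphism into this group by $\eta'(g)=(f_g,\eta(g))$. If $u\alpha\in R$, the first component of $\eta'(\alpha)$, evaluated at $1$, telescopes to $\varphi(u\alpha)-\varphi(u)$. Now $u\sim w$ implies $u\sim_{\eta'}w$ by the choice of $\eta$, and therefore $\varphi(u)=\varphi(w)$. This proves the claim.

A finitely generated Abelian group with no nonzero homomorphism to $\mathbb Z_p$ is finite, of order prime to $p$. So $e=(p+1)|A|$ is a modulus as required. ∎

For the rest of this section, fix a modulus $e$ of $M$, with witnesses $R$, $\sim$, $r$ and $r'$.

### 3.2 A Token Game

We turn the equation $e\cdot A(R,\sim)=0$ into a sequence of moves on a board. The *board* is the hypercube graph $\{0,1\}^C$. A *position* assigns to each vertex a pair $(u,w)$ of elements of $R$ with $u\sim w$. There are two kinds of moves.

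- **(A)** At one vertex, replace $(u,w)$ by $(ug,wg)$, provided both elements are in $R$.
- **(B)** At two adjacent vertices with the same second component $w$, replace that component in both by some $w'\sim w$.

A vertex with pair $(u,u)$ is *empty*. Move (A) can change its pair to any other $(v,v)$. A nonempty vertex with pair $(u,w)$ holds a *token*. The *type* of the token is $\langle u,w\rangle$ if the vertex has an even number of zeros, and $\langle w,u\rangle$ otherwise.

**Lemma 7** *There is a constant $C>e$ for which the following holds for all distinct $v'\sim v$. A position with exactly $i\le e$ tokens, all of type $\langle v',v\rangle$, can be transformed into any position with exactly $(i\bmod e)$ tokens, all of that type.*

The proof is in Appendix A. As there are finitely many positions, a bounded number of moves suffices.

### 3.3 Computing Conjunctions

Divide the input into $m$ *blocks* $z^1,\dots,z^m\in\Sigma^b$. A conjunction of conditions on the blocks can always be computed with locality $mb$. The next theorem replaces the block size $b$, essentially, by the degree of the conditions modulo $e$.

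**Theorem 8** *Let $y_1,\dots,y_m:\Sigma^b\to\{0,1\}$ have degree at most $d$ modulo $e$. Let $v\sim v'$, and let $t$ be a positive integer. There is a program $P$ over $M$ such that*

$$v\,P(z)=\begin{cases}v'&\text{if } y_j(z^j)=1\text{ for all }j,\\ v&\text{otherwise.}\end{cases}$$

*Its locality is at most $m(d+b/t)+(Ct^2+t+1)b$ and its length is $|\Sigma|^{O((mbt)^2)}$. The implied constant depends only on $M$ and $e$.*

**Proof.** Put $h=Ct^2+t$. We use induction on $m$, simultaneously for all choices of the conditions and of the pair $v\sim v'$. If $m\le h$ or $v=v'$, one instruction suffices. So assume $m>h$ and $v\ne v'$. The *state* of an input, at a given point of the program, is $v$ times the product of the instructions executed so far.

Call the first $h$ blocks the *head* and the others the *tail*. We use them as follows.

- Let $\xi\in\Sigma^{tb}$ be the content of the first $t$ blocks, and let $Y(\xi)$ be the conjunction of their conditions.
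- Split the next $Ct^2$ blocks into $C$ groups of $t^2$ blocks. Let $\omega_i$ be the conjunction of the conditions in group $i$, so that $\omega\in\{0,1\}^C$.
- Let $F$ be the conjunction of the conditions in the tail.

We keep one board for each value of $\xi$. The pair $(u,w)$ at vertex $\omega$ of board $\xi$ describes the inputs with these values of $\xi$ and $\omega$: those with $F=1$ are in state $u$, and those with $F=0$ are in state $w$. Initially all pairs are $(v,v)$. The goal is to have $(v',v)$ at vertex $1^C$ of the boards with $Y(\xi)=1$, and $(v,v)$ everywhere else.

Besides moves (A) and (B) on single boards, we allow one move that acts on many boards.

- **(B′)** Let $\mu$ be a monomial in $\xi$ of degree at most $td$. Suppose vertex $1^C$ has the same second component $w$ on all boards with $\mu(\xi)=1$. Replace that component on all of them by some $w'\sim w$.

*Claim a.* The goal can be reached in $|\Sigma|^{O(tb)}$ moves.

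The function $Y$ has degree at most $td$ modulo $e$. Write $Y\equiv\mu_1+\dots+\mu_N\pmod e$, where the $\mu_i$ are monomials of degree at most $td$ and $N\le e(|\Sigma|+1)^{tb}$. We process the monomials in order, keeping the following invariant. After step $i$, board $\xi$ holds $(\mu_1(\xi)+\dots+\mu_i(\xi))\bmod e$ tokens, all of type $\langle v',v\rangle$, and its vertex $1^C$ is empty.

In step $i$, use (A) to put $(v',v')$ at $1^C$ on each board with $\mu_i(\xi)=1$. One move (B′) changes all these pairs to $(v',v)$, which adds one token to each of these boards. Lemma 7 then restores the invariant, one board at a time.

At the end, board $\xi$ holds $Y(\xi)$ tokens. A last application of Lemma 7 moves the token, if there is one, to $1^C$ and gives every other vertex the pair $(v,v)$. This proves the claim.

A move (A) is a single instruction that reads the head. The other moves must leave the inputs with $F=1$ untouched, although no instruction can afford to evaluate $F$.

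*Claim b.* A move (B) or (B′) can be carried out within the stated locality, using at most $m2^{Ct^2}$ calls to the induction hypothesis and two further instructions per call.

Let $X$ be the set of inputs whose $(\xi,\omega)$ takes part in the move. We must take the inputs in $X$ with $F=0$ from $w$ to $w'$, and preserve all other states.

Membership in $X$ is the conjunction of a condition $H$ on $\xi$ and a condition on $\omega$. For (B), $H$ fixes all $tb$ coordinates of $\xi$, and only $C-1$ of the groups are constrained. For (B′), $H$ fixes at most $td$ coordinates, and all $C$ groups are constrained. Partition $X$ into at most $2^{Ct^2}$ parts by fixing the value of $y_i$ for every block $i$ in a constrained group. We treat the parts one after another.

Fix a part $X'$. For a tail block $j$, let $X'_j$ be the set of inputs in $X'$ whose first failing tail condition is $y_j$. These sets partition the inputs in $X'$ with $F=0$. We take them from $w$ to $w'$ in order of *decreasing* $j$.

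When the turn of $j$ comes, every input of $X'$ changed so far has $y_j=1$. So all inputs of $X'$ with $y_j=0$ are still in state $w$. Outside $X'$, the state of an input with $y_j=0$ is determined by its head: it is $w'$ in the parts already treated, and is the old second component at $(\xi,\omega)$ elsewhere. We now perform three steps, all of which emit only the identity when $y_j=1$.

1. One instruction, reading the head and block $j$, sends every input with $y_j=0$ to state $w$. This is possible because all states lie in $R$.
2. Form the conjunction of the conditions $y_i$ or $1-y_i$ that define $X'$ in the constrained groups, together with the tail conditions before $j$. All of these have degree at most $d$ modulo $e$. Take the program given by induction for this conjunction and the pair $w\sim w'$. Run it with each instruction replaced by the identity unless $H$ holds and $y_j=0$. This takes exactly the inputs in $X'_j$ to $w'$.
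3. One instruction, reading the head and block $j$, returns each input outside $X'$ with $y_j=0$ from $w$ to its state before step 1.

The net effect is to change the state on $X'_j$ and nowhere else.

Steps 1 and 3 have locality at most $(h+1)b$. For step 2, note that each block left out of the conjunction lowers the inductive bound by $d+b/t$.

- For (B′), the first $t$ blocks are left out, which saves $td+b$. Testing $H$ and $y_j$ costs at most $td+b$.
- For (B), the first $t$ blocks and one whole group are left out, which saves at least $(t+t^2)b/t=tb+b$. Testing $H$ and $y_j$ costs $tb+b$.

In both cases the bound for $m$ holds. This proves the claim.

In total, $P$ consists of at most $m|\Sigma|^{O(tb+t^2)}$ instructions and recursive calls. The recursion has depth at most $m$, which gives the bound on the length. ∎

**Corollary 9** *Let $\varphi^1,\dots,\varphi^m$ be functions on $\Sigma^b$ whose level sets have degree at most $d$ modulo $e$. Every boolean function of $(\varphi^1(z^1),\dots,\varphi^m(z^m))$ is computed by a program over $M$ within the bounds of Theorem 8.*

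**Proof.** The function is a disjunction of at most $|\Sigma|^{mb}$ mutually exclusive conjunctions of level sets. For each conjunction take the program $P$ of Theorem 8 with $(v,v')=(r,r')$. The program $rPr$ has value $r'r$ when the conjunction holds, and $r$ otherwise. Concatenate the constant $r$ with all these programs. Since $r^2=r$ and $rr'=r'$, the value is $r'r$ if one conjunction holds and $r$ if none does. These two elements are distinct. ∎

## 4 Approximating Sums Modulo 1

### 4.1 The Simulation

**Theorem 10** *Let $\mathbf V$ be a variety that is not contained in $\mathbf{DA}\star\mathbf{G_p}$ for any prime $p$. There are $M\in\mathbf V$ and an integer $c\ge1$ with the following property. From each integer $t\ge2$ one can compute $k$, with $t\le k\le t^c$, such that for all $\Sigma$ and all $\theta_1,\dots,\theta_k:\Sigma\to\mathbb T$, some program over $M$ computes*

$$\theta_1(z_1)+\dots+\theta_k(z_k)$$

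*to within $1/16$, with locality at most $ck/t$ and length at most $|\Sigma|^{t^c}$.*

Theorem 6 supplies moduli with no common factor. They need not be prime powers or pairwise coprime; for all we know, they are $6$, $10$ and $15$. So we must split the sum into pieces that have low degree modulo several primes at once. Call a function on $\Sigma^b$ *$(\ell,\varepsilon)$-light* if each of its level sets has degree at most $\varepsilon b$ modulo $\ell$.

**Lemma 11** *Fix a finite nonempty set $\Pi$ of primes. From each rational $0<\varepsilon\le1/2$ one can compute $b\le\varepsilon^{-O(1)}$ with the following property. For all $\Sigma$ and all $\theta_1,\dots,\theta_b:\Sigma\to\mathbb T$ there are functions $\varphi_p:\Sigma^b\to\mathbb T$, for $p\in\Pi$, such that*

1. *$\sum_p\varphi_p(z)$ is within $\varepsilon$ of $\sum_i\theta_i(z_i)$ for every $z$, and*
2. *$\varphi_p$ is $(\ell,\varepsilon)$-light for every $\ell\in\Pi\setminus\{p\}$.*

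The proof is in Appendix B.

**Proof** (of Theorem 10). For each prime $p$, Theorem 6 gives a monoid in $\mathbf V$ with a modulus $e_p$ prime to $p$. Keep only $e_2$ and those $e_p$ for which $p$ divides $e_2$. This finite family has greatest common divisor 1. Let $E$ be its largest member, and let $\Pi$ be the set of primes dividing some member. For each $p\in\Pi$ choose a member $e(p)$ prime to $p$, and let $M(p)\in\mathbf V$ be its monoid. All prime factors of $e(p)$ lie in $\Pi\setminus\{p\}$.

Put $m=t^3$ and $\varepsilon=1/(32Em)$. Take $b$ from Lemma 11 and let $k=mb=t^{O(1)}$. Apply the lemma to each of the $m$ blocks, obtaining functions $\varphi_p^j$. By Fact 1(1), the level sets of $\varphi^j_p$ have degree at most $E\varepsilon b\le b/t$ modulo $e(p)$.

Let $\Phi_p$ be $\sum_j\varphi_p^j(z^j)$, rounded to a nearest multiple of $1/(16|\Pi|)$. Then $\sum_p\Phi_p$ is within $m\varepsilon+1/32\le1/16$ of the desired sum. By Corollary 9, each level set of $\Phi_p$ is computed over $M(p)$ with length $|\Sigma|^{t^{O(1)}}$ and locality at most

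$$2mb/t+(Ct^2+t+1)b=O(k/t).$$

There are $16|\Pi|^2$ such programs. Let $M$ be the direct product of their monoids. It lies in $\mathbf V$ and does not depend on $t$, $\Sigma$ or the $\theta_i$. ∎

### 4.2 Interpretation in Circuit Terms

Theorem 10 yields a converse to the first part of Fact 4, with no complexity assumption.

**Theorem 12** *A monoid $M$ is in $\mathbf{DA}\star\mathbf{G_p}$ if and only if $\mathcal B(M)\subseteq\mathrm{DL}_{p,d}$ for some $d$.*

**Proof.** Suppose that $\mathcal B(M)\subseteq\mathrm{DL}_{p,d}$ but $M\notin\mathbf{DA}\star\mathbf{G_p}$. The variety generated by $M\times\mathbb Z_p$ lies in $\mathbf{DA}\star\mathbf{G}_\ell$ for no prime $\ell$. Let $M'$ be the monoid that Theorem 10 finds in it. Since $M'$ divides a power of $M\times\mathbb Z_p$, closure under boolean combinations gives $\mathcal B(M')\subseteq\mathrm{DL}_{p,d'}$ for some $d'$.

Choose $\ell\in\{2,3\}\setminus\{p\}$, and take $\Sigma=\{0,1\}$ and $\theta_i(z_i)=z_i/\ell$. We obtain a program over $M'$ of locality $O(k/t)$ deciding whether $\ell$ divides the weight of $z\in\{0,1\}^k$. It can be rewritten as an ordinary program whose variables are the monomials of degree $O(k/t)$. So this divisibility function lies in $\mathrm{DL}_{p,D}$ with $D=O(k/t)$. Let $Q$ be the first polynomial of the list that does not vanish on the whole cube. The function is constant on the support of $Q$.

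Let $L=O(k/t)$ be the least power of $p$ above $D$. Take $z$ with $Q(z)\ne0$, and a set $S$ of $2L-1$ coordinates on which $z$ is constant. Write $z^B$ for $z$ with the coordinates in $B$ flipped. Then

$$\sum_{B\subseteq S,\ |B|=L}Q(z^B)=Q(z).$$

To see this, expand $Q(z^B)$ as a multilinear polynomial in the indicator vector of $B$. A term of degree $j<L$ is counted $\binom{2L-1-j}{L-1}$ times. By Fact 1(2), this number is $1$ modulo $p$ for $j=0$, and $0$ otherwise.

So we can flip $L$ coordinates of $S$ and stay in the support. At least $k/2$ coordinates of $z$ are equal, so for large $t$ we can do this twice in the same direction. The weights of the three points form a progression with difference $\pm L$, and therefore cover all residues modulo $\ell$. This is a contradiction. ∎

## 5 The Classification

### 5.1 Learning without Membership Queries

**Theorem 13** *Under Assumption 2, the following are equivalent for every variety $\mathbf V$ of finite monoids.*

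1. *$\mathbf V\subseteq\mathbf{DA}\star\mathbf{G_p}$ for some prime $p$.*
2. *$\mathbf V$ is learnable from Equivalence queries.*
3. *$\mathbf V$ is PAC-learnable.*

*If they fail, there are $M\in\mathbf V$ and $\gamma>0$ such that $\mathcal B(M)$ cannot be PAC-learned in time $2^{O((\log ns)^{1+\gamma})}$, even with error and failure probability $1/10$.*

**Proof.** Fact 4 shows that (1) implies (2), and (2) implies (3). Suppose that (1) fails, and take $M$ and $c$ from Theorem 10. Put $\gamma=1/(2c)$ and $t=\lceil\lambda^\gamma\rceil$. The corresponding $k$ satisfies $k\le t^c=O(\sqrt\lambda)$.

*The examples.* Given a sample $(a,y)$, choose a uniform bit $\beta$ and form

$$x=(a,\ y+\beta\lfloor q/2\rfloor)\in\mathbb Z_q^{\lambda+1}.$$

Split the coordinates of $x$ into $k$ groups of size $O(\lambda/k)$. Introduce one boolean variable for each set of at most $ck/t$ groups and each assignment to the coordinates in those groups. Let $X(x)$ be the vector recording which of these assignments agree with $x$. It does not depend on the secret, and its length is

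$$n\le2^kq^{O(\lambda/t)}=2^{O(\lambda^{1-\gamma}\log\lambda)}.$$

The labelled example is $(X(x),\beta)$.

*The target.* Fix a secret $\sigma$. Let $z_i\in\mathbb Z_q$ be the contribution of group $i$ to the linear form $x_{\lambda+1}-\langle a,\sigma\rangle$. For an LWE sample with noise $\nu$,

$$\sum_i\frac{z_i}q=\frac{\nu+\beta\lfloor q/2\rfloor}q\quad\text{in }\mathbb T.$$

We have $|\nu|\le q/8$ except with probability $2^{-\Omega(\lambda^2)}$. When this holds, an approximation of the sum to within $1/16$ determines $\beta$.

Apply Theorem 10 with $\Sigma=\mathbb Z_q$ and $\theta_i(z_i)=z_i/q$. Each instruction of the resulting program depends on at most $ck/t$ groups of $x$. Replace it by one ordinary instruction for each assignment to those groups. This instruction reads the variable of the assignment, and emits the appropriate element on $1$ and the identity on $0$. Exactly one of these variables is $1$ in $X(x)$, so the value of the program is preserved.

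We obtain $f_\sigma\in\mathcal B(M)$ of size at most

$$s=q^{t^c}n=2^{O(\lambda^{1-\gamma}\log\lambda)},$$

with $f_\sigma(X(x))=\beta$ whenever $|\nu|\le q/8$.

*The distinguisher.* Suppose there is a learner with the stated time bound. Run it on examples formed from the given stream, and use its hypothesis to predict the label of one fresh example. Predict $0$ if it exceeds its time bound. Since $(1-\gamma)(1+\gamma)=1-\gamma^2$, this takes time $2^{O(\lambda^{1-\gamma^2/2})}$.

For an LWE stream, the examples used are within statistical distance $o(1)$ of independent examples from a fixed distribution, labelled by $f_\sigma$. The prediction is therefore correct with probability at least $0.8-o(1)$. For a uniform stream, $\beta$ is independent of $x$, and the prediction is correct with probability $1/2$. This contradicts Assumption 2. ∎

In particular, all direct powers of a monoid $M$ are PAC-learnable exactly when $M$ lies in some $\mathbf{DA}\star\mathbf{G_p}$.

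### 5.2 Learning with Membership Queries

**Theorem 14** *Let $\mathbf V$ be aperiodic, or contain $BA_2$ or $U$. Under Assumption 2, the conditions of Theorem 13 are also equivalent to learnability from Membership and Equivalence queries, and to PAC-learnability with Membership queries.*

**Proof.** An aperiodic variety not contained in $\mathbf{DA}$ contains $BA_2$ or $U$ (see [GT09, Section 4.2]). So it suffices to take $M$ as in the proof of Theorem 13 and show that $M\times BA_2$ and $M\times U$ are not PAC-learnable with Membership queries. We use the signature method of Angluin and Kharitonov [AK95].

Both $BA_2$ and $U$ can check a conjunction of constraints "exactly one of these at most four literals is true" in polynomial length. Over $BA_2$, start with $ab$. For each constraint, emit $a$ for each true literal and then emit $b$. The value is $ab$ exactly when all constraints hold. Over $U$, programs simulate DNF formulas [GT09], and hence also CNF formulas.

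Such constraints can check the computation of a circuit. For a NAND gate with inputs $u,v$ and output $w$, add variables $i_{00},i_{01},i_{10},i_{11}$, and require exactly one true literal in each of

$$\{i_{00},i_{01},i_{10},i_{11}\},\quad\{i_{10},i_{11},\neg u\},\quad\{i_{01},i_{11},\neg v\},\quad\{i_{11},w\}.$$

Assumption 2 implies that one-way functions exist. Hence there are stateless signature schemes that are existentially unforgeable under chosen-message attack [Rom90, Gol04]. Modify the distinguisher as follows. It generates keys with security parameter $n+s$. It extends each example $X$ by a signature of $X$ and by the values of all the variables describing the verification of that signature. The new target is the conjunction of $f_\sigma(X)$ with the constraints stating that this verification is correct and accepts. It has size $(n+s)^{O(1)}$ over either product monoid.

A Membership query that violates a constraint is answered with $0$. A query that satisfies the constraints, and whose $X$ appeared in an earlier example, is answered with the label of that example. On any other query the distinguisher stops the learner and predicts $0$.

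A query of the last kind is a forgery. For a polynomial-time learner, the whole experiment with an LWE stream can be run in time $(n+s)^{O(1)}$ by a forger who picks $\sigma$ itself. Such a query therefore occurs with probability $o(1)$. The rest of the analysis is unchanged. ∎

**Corollary 15** *Under Assumption 2, the following hold in the PAC and Equivalence-query models, with or without Membership queries.*

1. *No variety properly containing $\mathbf{DA}\star\mathbf{G_p}$ is learnable. In particular, $\mathbf{DA}\star\mathbf{G_{nil}}$ is not.*
2. *There are two learnable monoids whose direct product is not learnable.*

**Proof.** A variety as in (1) contains $BA_2$ [GT09, Section 4.2]. It also contains $\mathbb Z_p$, so it lies in $\mathbf{DA}\star\mathbf G_\ell$ for no prime $\ell$. Thus Theorem 14 applies.

For (2), apply the proofs above to the variety generated by $\mathbb Z_6$. For some $K$, the product $\mathbb Z_2^K\times\mathbb Z_3^K$ is not PAC-learnable, although Fact 4 covers both factors. With Membership queries, $\mathbb Z_6^K\times BA_2$ is not learnable. Its first factor is learnable by [GT09, Theorem 8], and its second by Fact 4. ∎

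### 5.3 Related Work

Earlier hardness results concern monoids that simulate a class already believed to be hard. Nonsolvable groups compute $\mathrm{NC}^1$ [Bar89], which is hard under cryptographic assumptions [KV94]. The monoid $U$ computes DNF formulas, which are hard under assumptions on random constraint satisfaction [DS16] or local pseudorandom generators [DV21]. The mod-2/mod-3 weak pseudorandom functions conjectured in [BIP+18] are computed by programs over $S_3$ and $\mathbb Z_6$. Chen, Ji and Li [CJL25] relate versions with large moduli to LWE. Dichotomies are known for formulas over a fixed basis of gates [Dal99, tC26]. We know of no earlier classification of the PAC-learnable varieties.

Several of our tools are borrowed. Theorem 6 recasts the analysis of pro-$p$ closures of subgroups of free groups in [RZ94, MSW01]; see [Ste01] for its use in finite monoids. The square-root saving obtained from two coprime prime powers, which Lemma 11 iterates, is due to Barrington, Beigel and Rudich [BBR94]. Degree bounds like the one in Theorem 12 are known [Gre00]. Deriving hardness of learning from decryption follows [KV94] and, for lattices, [KS09].

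## 6 Conclusions and Future Work

Under Assumption 2, the algorithm for decision lists of low-degree polynomials modulo a prime already learns every variety of monoids that can be PAC-learned at all.

Three questions remain. The first is to classify individual monoids, for which Corollary 15 shows that the answer cannot be a variety. The second is to complete the classification with Membership queries for varieties containing neither $BA_2$ nor $U$, where the other two strategies of [GT09] operate. The third is whether polynomial hardness of a standard problem can replace Assumption 2.

## Appendices

### Appendix A: Proof of Lemma 7

Consider the commutative *monoid* with generators $\langle u,w\rangle$, for $u\sim w$, and relations

$$\langle u,u\rangle=0,\qquad\langle u,w\rangle+\langle w,v\rangle=\langle u,v\rangle,\qquad\langle u,w\rangle=\langle ug,wg\rangle\quad(ug,wg\in R).$$

Every generator $\langle u,w\rangle$ has the inverse $\langle w,u\rangle$, so this monoid is the group $A(R,\sim)$. Hence the sum of $e$ copies of $\langle v',v\rangle$ can be rewritten to $0$ by finitely many applications of these relations.

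We may assume that the third relation is used only from left to right. Indeed, to pass from $\langle ug,wg\rangle$ to $\langle u,w\rangle$, first create $\langle u,w\rangle+\langle w,u\rangle$ from $0$. Then change the last term to $\langle wg,ug\rangle$ and cancel it against $\langle ug,wg\rangle$.

Fix such a derivation for each pair $v'\sim v$. Let $C$ exceed $e$ and the number of terms in every expression that occurs in these derivations. We carry out the derivations on the board, with one token for each term $\langle u,w\rangle$ having $u\ne w$. Terms $\langle u,u\rangle$ are represented by empty vertices, which (A) can relabel at will.

Take an edge. Suppose that the end with an even number of zeros has the pair $(u,w)$ and the other end has $(v,w)$. Their types are $\langle u,w\rangle$ and $\langle w,v\rangle$, and move (B) turns these into

$$\langle u,w'\rangle\quad\text{and}\quad\langle w',v\rangle.$$

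If $w'$ is $u$ or $v$, this merges the two into $\langle u,v\rangle$ at one end. If $w$ is $u$ or $v$, it splits $\langle u,v\rangle$ into two. If $\{w,w'\}=\{u,v\}$, it slides a token along the edge to an empty vertex and preserves its type.

There are always fewer than $C$ tokens, and the hypercube is $C$-connected. So any token can be slid to any empty vertex without disturbing the others. Also, one of the $2^{C-1}\ge C$ edges of a perfect matching is free of tokens. By bringing the relevant tokens to that edge, we can apply the second relation in either direction. The third relation, from left to right, is move (A).

Thus $e$ tokens of type $\langle v',v\rangle$ can be removed. Fewer than $e$ tokens of that type can be slid onto any prescribed set of vertices of the same size. Finally, (A) gives the empty vertices their prescribed pairs. ∎

### Appendix B: Proof of Lemma 11

We use induction on $|\Pi|$. For a single prime $p$, take $b=1$ and $\varphi_p=\theta_1$.

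Suppose the lemma holds for a set $\Pi$ of $j$ primes, and let $\ell$ be a new prime. Let $\rho$ be the largest prime in $\Pi\cup\{\ell\}$, and put

$$m=\lceil\rho^2j^3/\varepsilon^3\rceil,\qquad\varepsilon'=\varepsilon/(2m).$$

Take $b'$ from the induction hypothesis for $\Pi$ and $\varepsilon'$, and let $b=mb'$. Then $b\le\varepsilon^{-O(1)}$. Divide the coordinates into $m$ blocks of size $b'$, and let $\varphi_p^i$, for $p\in\Pi$, be the functions given by induction for block $i$.

For each $p\in\Pi\cup\{\ell\}$, let $L_p$ be the least power of $p$ that is at least $\sqrt{jm/\varepsilon}$. By the choice of $m$,

$$\frac{L_p}m\le\rho\sqrt{\frac j{m\varepsilon}}\le\frac\varepsilon j.\tag{2}$$

Round each $\varphi_p^i$ to a nearest multiple of $1/(L_pL_\ell)$. As $L_p$ and $L_\ell$ are coprime, the result can be written as

$$\frac{\alpha_p^i}{L_p}+\frac{\beta_p^i}{L_\ell},$$

where the integers $\alpha_p^i$ and $\beta_p^i$ are determined by the value of $\varphi_p^i$. Define the following functions with values in $\mathbb T$:

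$$\psi_p=\sum_{i=1}^m\frac{\alpha_p^i}{L_p},\qquad\varphi_p=\sum_{i=1}^m\frac{\beta_p^i}{L_\ell}\qquad(p\in\Pi),\qquad\qquad\varphi_\ell=\sum_{p\in\Pi}\psi_p.$$

The induction hypothesis contributes an error of at most $m\varepsilon'=\varepsilon/2$. Rounding contributes at most $\varepsilon/(2jm)$ for each of the $jm$ functions. This proves part (1).

For part (2), fix $p\in\Pi$. Both $\psi_p$ and $\varphi_p$ are functions of $(\varphi_p^1,\dots,\varphi_p^m)$. So the indicator of any of their level sets is a sum of products of $m$ indicators, one level set from each block. Modulo any $p'\in\Pi\setminus\{p\}$, such a product has degree at most $m\varepsilon'b'\le\varepsilon b/j$. Thus $\psi_p$ and $\varphi_p$ are $(p',\varepsilon/j)$-light.

In addition, Fact 1(3) and inequality (2) show that $\psi_p$ is $(p,\varepsilon/j)$-light and that $\varphi_p$ is $(\ell,\varepsilon/j)$-light. So $\varphi_p$ is light for every prime of $\Pi\cup\{\ell\}$ other than $p$, as required.

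Finally, each $\psi_p$ is $(p',\varepsilon/j)$-light for *every* $p'\in\Pi$. The function $\varphi_\ell$ is determined by these $j$ functions, so it is $(p',\varepsilon)$-light for every $p'\in\Pi$. ∎
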